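# Strategic Learning in Teams with Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterizes when a team can experiment efficiently in Markov perfect equilibrium. Any number of players, possibly of unequal size, divide their resources between a safe arm and any number of risky arms, exactly one of which is good. Arms may differ in their prizes and in their news. News combines a Brownian signal with finitely many kinds of Poisson events, none of which proves an arm bad. For almost everywhere continuous strategies, with discontinuities resolved in Filippov's sense, an equilibrium that is efficient from every full-support prior exists if and only if two explicit conditions hold. With identical arms they reduce to one threshold on the stakes, of which the threshold of Klein (2013) is a special case. With exponential arms, any difference in arrival rates rules out such an equilibrium at all stakes. With breakdown arms and stakes strictly above the threshold, small differences do not.

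**Keywords:** Strategic Experimentation, Multi-Armed Bandit, Negative Correlation, Gittins Index, Markov Perfect Equilibrium, R&D Teams.

**JEL Classification Numbers:** C73, D83, O32.

## 1 Introduction

Several plants that run the same process are troubled by the same defect. Their engineers have a list of possible causes, one of which is the true one. A plant can test a remedy at the expense of its own output, and all the other plants see the result. Two things can go wrong. A plant may leave the testing to the others. Or it may test the remedy that is cheapest to try, although the group would learn more from another.

Klein (2013, Proposition 5.1) shows that such a team can nevertheless be efficient. He considers two players, a safe arm paying $s$, and two exponential arms, exactly one of which is good. The good arm has mean payoff $g$ and produces conclusive breakthroughs at rate $\lambda$. With discount rate $r$, an efficient Markov perfect equilibrium exists if and only if $g/s\ge 4(r+\lambda)/(2r+3\lambda)$.

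I solve this problem for $N$ players of arbitrary sizes and $M$ risky arms, exactly one of which is good. Each arm has its own prize and its own news process. That process may combine Brownian noise with finitely many kinds of conclusive breakthroughs, inconclusive good news and inconclusive bad news. Efficiency is required from every full-support prior. Strategies are almost everywhere continuous, and discontinuities are resolved by Filippov's convention instead of Klein's admissibility requirement.

The main result, Proposition 5.1, gives two conditions that are jointly necessary and sufficient, one for each way in which things can go wrong. The first requires the stakes to be high enough to keep the smallest player off the safe arm. For identical exponential arms and unit endowments it reads

$$\frac gs\ \ge\ \frac{M(Mr+N\lambda)}{Mr+(M+N-1)\lambda}, \tag{1}$$

which is Klein's bound when $M=N=2$. A similar closed form holds for identical arms with any mixture of Brownian and good news.

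The second condition is a finite list of inequalities that limit how much the arms may differ in informativeness. It is vacuous when the arms are identical, and it does not involve the stakes. For exponential arms it forces all arrival rates to be equal, so efficiency in Klein's model is a knife-edge property. For arms that produce only breakdowns, it leaves room for differences.

The main difficulty is necessity. At low stakes the planner faces a multidimensional stopping and control problem for which I have no closed form, and asymmetric equilibria have to be excluded. The proof shows that, in an efficient equilibrium, any player can secure the planner's value by imitating the average action of the others. This turns the incentive constraints into restrictions on the planner's value function, which need only be known to be convex.

Section 2 discusses earlier work and Section 3 sets up the game. Section 4 treats the planner, Section 5 states the characterization, and Section 6 applies it to unequal arms. Section 7 concludes. Auxiliary results and the longer proofs are in the Appendix.

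## 2 Related Literature

The closest paper is Klein (2013). Besides the result above, it treats the case in which both arms may be bad, which I do not pursue. Klein & Rady (2011) study negatively correlated arms that are assigned to the players, including a version with three players. Chatterjee & Evans (2004) let rivals choose among mutually exclusive projects, but their winner takes the whole prize. I know of no earlier efficiency criterion for Klein's game beyond two players and two identical exponential arms.

The news processes come from games with one risky arm: Bolton & Harris (1999), Keller, Rady & Cripps (2005), and Keller & Rady (2010, 2015). My condition on the stakes is the counterpart of the best-response criterion in the first two of these papers. Hörner, Klein & Rady (2022) combine Brownian and Poisson news, again with one risky arm. In their model Markov equilibria are inefficient, while non-Markovian equilibria attain efficiency in the frequent-action limit if there is a Brownian component or jumps are small. The equilibrium constructed here uses no punishments. The exponent in my closed forms is the one in their paper and in Cohen & Solan (2013).

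The solution of the planner's problem applies known ideas. Feldman (1962) and Rodman (1978) prove that myopic play is optimal when exactly one of several otherwise identical arms is good. The link between such problems and independent arms goes back to Berry (1972) and Keener (1985). My formula for the value is an instance of Whittle's (1980) formula, and the indices are of the kind computed by Kaspi & Mandelbaum (1995). The running-infimum argument in Lemma A.2 is familiar from perpetual put options; see Mordecki (2002) and Bank & Föllmer (2003). I include a derivation because the game requires the exact loss from using a suboptimal arm.

## 3 The Model

There are $N\ge2$ players, who discount at rate $r>0$. Player $i$ receives a flow $\omega_i>0$ of a divisible resource. Put

$$\omega=\sum_i\omega_i,\qquad \alpha_i=\frac{\omega_i}{\omega},\qquad \alpha=\min_i\alpha_i,\qquad a=\frac r\omega .$$

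Each player has a safe arm, paying $s>0$ per unit of the resource, and replicas of $M\ge2$ risky arms. Exactly one risky arm is good. Arm $j$ has mean payoff $g_j>s$ per unit if it is good, and $0$ if it is bad.

The output of arm $j$ is informative through two channels. It has a Brownian component with signal-to-noise ratio $\rho_j\ge0$, defined as the squared difference in drifts divided by the variance. It also generates finitely many kinds of Poisson events. Kind $c$ arrives at rate $\lambda_{jc}>0$ if the arm is good and at a different rate $\lambda^0_{jc}\ge0$ if it is bad. Each arm has $\rho_j>0$ or at least one kind of event. Using $x$ units of the resource multiplies $\rho_j$ and the arrival rates by $x$. Outputs are conditionally independent across players and arms, and all actions and outputs are public.

Three special cases recur. Arm $j$ is

- a *good-news arm* if $\lambda_{jc}>\lambda^0_{jc}$ for all $c$, which includes purely Brownian arms;
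- *exponential* if $\rho_j=0$ and it has one kind of event, with rates $\lambda_j$ and $0$;
- a *breakdown arm* if $\rho_j=0$ and $\lambda_{jc}<\lambda^0_{jc}$ for all $c$.

Let $\Delta$ be the simplex of beliefs about which arm is good, $\Delta^\circ$ its relative interior, and $e_1,\dots,e_M$ its vertices. "Almost every belief" refers to Lebesgue measure on $\Delta$. An action is a vector of fractions in $\mathcal K=\{k\in\mathbb R^M_+:|k|\le1\}$, where $|k|=\sum_jk_j$. Its expected flow payoff per unit of endowment is

$$\pi(p,k)=(1-|k|)s+\sum_jk_jm_j(p),\qquad m_j(p)=g_jp_j .$$

To describe learning, write

$$v_j=p_j(e_j-p),\qquad \Lambda_{jc}=p_j\lambda_{jc}+(1-p_j)\lambda^0_{jc},\qquad J_{jc}=\frac{\lambda_{jc}-\lambda^0_{jc}}{\Lambda_{jc}}\,v_j .$$

By Bayes' rule, an event of kind $c$ on arm $j$ moves the belief to $p+J_{jc}$. The learning benefit of arm $j$, given a continuation value $f$, is

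$$B_jf(p)=\frac1a\Big\{\frac{\rho_j}2v_j^\top\nabla^2f(p)\,v_j+\sum_c\Lambda_{jc}\big[f(p+J_{jc})-f(p)-\nabla f(p)\cdot J_{jc}\big]\Big\},$$

where terms with $\Lambda_{jc}=0$ are omitted. It vanishes at the vertices and is nonnegative if $f$ is convex. Let $Bf=(B_1f,\dots,B_Mf)$.

A *play* from $p\in\Delta^\circ$ consists of a filtered probability space, an adapted càdlàg belief process with $p_0=p$, and progressively measurable actions $k_{i,t}\in\mathcal K$. With $\bar k_t=\sum_i\alpha_ik_{i,t}$, Bayesian updating requires that

$$f(p_t)-r\int_0^t\bar k_\tau\cdot Bf(p_\tau)\,d\tau\quad\text{be a martingale for all }f\in C^2(\Delta). \tag{2}$$

Until a conclusive event occurs, the log-odds have bounded drift, volatility, jump sizes and jump rates. The belief therefore stays in $\Delta^\circ$ unless it jumps to a vertex, where it then remains. Player $i$'s payoff is

$$\mathrm E\int_0^\infty re^{-rt}\pi(p_t,k_{i,t})\,dt .$$

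A *Markov strategy* is a Borel map $\kappa:\Delta^\circ\to\mathcal K$ that is continuous at almost every belief. Following Filippov (1988), let $F_\kappa(p)$ be the intersection, over $\delta>0$, of the closed convex hulls of the essential range of $\kappa$ on the $\delta$-ball around $p$. At a continuity point, $F_\kappa(p)=\{\kappa(p)\}$. At a vertex the good arm is known, and I put $F_\kappa(e_j)=\{e_j\}$. A play is *consistent* with player $i$'s strategy $\kappa_i$ if, almost surely, $k_{i,t}\in F_{\kappa_i}(p_t)$ for almost all $t$. The construction in Lemma A.4 shows that every profile has a consistent play.

A profile of Markov strategies is an *equilibrium* if, from every $p\in\Delta^\circ$, it has a consistent play with the following property: no player earns more in any play from $p$ that is consistent with the other players' strategies. Deviations may thus depend on the whole history. The equilibrium is *efficient* if these plays maximize the $\alpha_i$-weighted average payoff over all plays from $p$.

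This differs from Klein's treatment of discontinuities. He assigns the payoff $-\infty$ to profiles whose law of motion has no solution, which excludes certain deviations at a switching belief. My existence result uses no such penalty, and my non-existence result concerns equilibria that do not rely on one. Remark B.1 returns to this point.

## 4 The Planner's Problem

Let $W(p)$ be the supremum of the average payoff $\mathrm E\int_0^\infty re^{-rt}\pi(p_t,\bar k_t)\,dt$ over all plays from $p$.

Let $L_j(h)$ be the likelihood ratio of "good" to "bad" after $h$ units have been spent on arm $j$, *under the law of a bad arm*. Thus

$$\log L_j(h)=\sqrt{\rho_j}\,\beta_j(h)-\Big[\frac{\rho_j}2+\sum_c(\lambda_{jc}-\lambda^0_{jc})\Big]h+\sum_{c:\,\lambda^0_{jc}>0}\Pi_{jc}(h)\log\frac{\lambda_{jc}}{\lambda^0_{jc}},$$

where $\beta_j$ is a standard Brownian motion and $\Pi_{jc}$ is a Poisson process with rate $\lambda^0_{jc}$. Let $T_j$ be exponential with rate $a$. Take all these objects independent, within and across arms, and define

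$$\underline L_j=\inf_{h\le T_j}L_j(h),\qquad \gamma_j=\frac1{\mathrm E\underline L_j},\qquad \xi_j=\gamma_j\underline L_j .$$

The process $L_j$ is a positive, nonconstant, right-continuous supermartingale starting at $1$. Hence $1<\gamma_j<\infty$, and $\xi_j$ has mean $1$ and essential supremum $\gamma_j$.

I call $\gamma_j$ the *multiplier* of arm $j$ and $I_j(p)=\gamma_jm_j(p)$ its *index*. A *leader* is an arm with the highest index. The leader is unique at almost every belief. The *index strategy* $\kappa^*$ divides the whole endowment equally among the leaders. Finally, put

$$u(p)=\mathrm E\Big[\max_j\,m_j(p)\,\xi_j\Big]. \tag{3}$$

This function is convex and Lipschitz, with $u\ge\max_jm_j$ and $u(e_j)=g_j$.

**Proposition 4.1 (Planner's Solution)** *For every $p\in\Delta^\circ$, $u(p)$ is the highest average payoff among plays that never use the safe arm. It is attained by a play consistent with the index strategy in which all players act alike. Moreover, $W=u$ on $\Delta^\circ$ if and only if $u\ge s$ on $\Delta^\circ$.*

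PROOF: See Appendix B. ∎

For a good-news arm these objects have closed forms. Let $\mu_j$ be the positive root of

$$\frac{\rho_j}2\mu(\mu+1)+\sum_c\Big[(\lambda_{jc}-\lambda^0_{jc})\mu+\lambda^0_{jc}\big((\lambda^0_{jc}/\lambda_{jc})^\mu-1\big)\Big]=a. \tag{4}$$

Appendix A shows that

$$\Pr(\underline L_j\le y)=y^{\mu_j}\quad(0\le y\le1),\qquad \gamma_j=1+\frac1{\mu_j}. \tag{5}$$

For an exponential arm, $\mu_j=a/\lambda_j$. For a purely Brownian arm, $\mu_j(\mu_j+1)=2a/\rho_j$.

## 5 Equilibria of the Non-Cooperative Game

Three more quantities enter the characterization:

$$m_*(p)=\min\{m_j(p): j\text{ is a leader at }p\},\qquad q_j=\Pr(\underline L_j=1),$$

$$b_j=\gamma_j-1-\frac1a\sum_c\mathrm E\big(\lambda_{jc}\xi_j-\lambda^0_{jc}\gamma_j\big)^+ .$$

The numbers $\gamma_j$, $q_j$ and $b_j$ depend only on $a$ and the news process of arm $j$. Lemma A.2 shows that $b_j\ge0$.

**Proposition 5.1 (Efficient Equilibrium)** *The game of Section 3 has an efficient equilibrium if and only if*

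$$\alpha\,u(p)+(1-\alpha)\,m_*(p)\ \ge\ s\qquad\text{for all }p\in\Delta^\circ \tag{S}$$

*and*

$$(1-\alpha)\Big(1-\frac{\gamma_l}{\gamma_j}\Big)\ \le\ \alpha\,q_j\,b_l\qquad\text{for all arms }j\ne l. \tag{D}$$

*In that case, the profile in which everybody uses the index strategy is an efficient equilibrium, and each player's payoff is $u$. Every efficient equilibrium agrees with this profile at almost every belief.*

PROOF: See Appendix B. ∎

Condition (S) concerns a switch to the safe arm. The player gains $s-m_*$ in flow payoff. He also slows learning by the fraction $\alpha_i$, and so forgoes that fraction of the learning benefit $u-m_*$. The smallest player is the most tempted.

Condition (D) concerns a switch between risky arms. Suppose arm $j$ barely leads arm $l$, and $\gamma_j>\gamma_l$. Then arm $l$ has the higher flow payoff, by about $m_l(1-\gamma_l/\gamma_j)$, while the planner's loss from using it is about $q_jb_lm_l$. The smallest player weighs these two amounts by $1-\alpha$ and $\alpha$.

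**Proposition 5.2 (Identical Arms)** *Suppose all risky arms have the same prize $g$ and the same news parameters, and let $\nu=\mathrm E\max_j\xi_j$. An efficient equilibrium exists if and only if*

$$\frac gs\ \ge\ \frac{M}{1+\alpha(\nu-1)}. \tag{6}$$

*For good-news arms, with $\mu$ given by (4), this is*

$$\frac gs\ \ge\ \frac{M(1+M\mu)}{1+M\mu+\alpha(M-1)} .$$

*For exponential arms and unit endowments, it is (1).*

PROOF: The multipliers are equal, so (D) holds and $m_*=\max_jm_j$. The left-hand side of (S) is then convex and symmetric. It is minimized at the uniform belief, where it equals $(\alpha\nu+1-\alpha)g/M$. This gives (6). For good-news arms, (5) shows that $\max_j\underline L_j$ has distribution function $y^{M\mu}$, so $\nu=M(1+\mu)/(1+M\mu)$. For (1), put $\alpha=1/N$ and $\mu=r/(N\lambda)$. ∎

Since $\nu>1$, the threshold (6) lies strictly between $M/\nu$ and $M$. The former is the level of stakes from which the planner can dispense with the safe arm, and the latter is the level from which a myopic player can. For a given total endowment, the threshold is lowest when the players are of equal size. In (1), it rises to $M$ as the team grows. As $r\to0$, it falls to $MN/(M+N-1)$, which is below $N$ however many hypotheses there are.

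## 6 Unequally Informative Arms

Condition (S) holds whenever $s$ is small enough. Condition (D) involves neither $s$ nor the prizes. Unequal prizes are therefore no obstacle to efficiency at high stakes. Whether unequal informativeness is an obstacle depends on the kind of news.

**Proposition 6.1 (Fragility)** *Suppose each arm $j$ has $\rho_j>0$ or $\sum_c\lambda_{jc}>\sum_c\lambda^0_{jc}$. Then an efficient equilibrium exists if and only if $\gamma_1=\dots=\gamma_M$ and (S) holds. In particular, there is none at any stakes if the arms are exponential and their arrival rates are not all equal, or purely Brownian and their signal-to-noise ratios are not all equal.*

PROOF: Before the first event, $\log L_j$ has a Brownian component or a negative drift. It thus falls below zero immediately, and $q_j=0$. Condition (D) becomes $\gamma_l\ge\gamma_j$ for all $j\ne l$. The last claim follows from (4) and (5). ∎

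**Proposition 6.2 (Robustness)** *If all arms are breakdown arms, then*

$$b_l=\gamma_l-1>0,\qquad q_j\ge\frac a{a+\sum_c\lambda^0_{jc}}>0 .$$

*If the arms are identical breakdown arms and (6) holds strictly, an efficient equilibrium continues to exist after all sufficiently small arm-specific changes in prizes and arrival rates.*

PROOF: Since $\xi_l\le\gamma_l$ and $\lambda_{lc}<\lambda^0_{lc}$, the sum in the definition of $b_l$ vanishes. The process $L_j$ increases between events, so $\underline L_j=1$ if no event precedes $T_j$. This gives the bound on $q_j$.

Given $T_j$ and the times and kinds of the events before it, $\underline L_j$ is continuous in the arrival rates. The law of these data is continuous in the rates in total variation. Hence the law of $\underline L_j$ varies continuously, and so do $\gamma_j$ and, uniformly in $p$, the function $u$.

Near identical arms, the left-hand side of (D) is thus close to zero, while the right-hand side stays bounded away from zero. Condition (S) persists because it holds with uniform slack at the identical arms and

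$$m_*\ge\frac{\min_j\gamma_j}{\max_j\gamma_j}\,\max_jm_j .\qquad ∎$$

Under the assumptions of Proposition 6.1, a narrow lead is likely to be lost at once. The planner is then almost indifferent between the top two arms, and any gap in flow payoffs induces a player to switch. With breakdowns, the absence of news widens a narrow lead. Using the runner-up then causes a loss that does not vanish with the lead.

## 7 Conclusion

When exactly one hypothesis is true, high stakes remove the temptation to play safe, for any team and any of the news processes considered here. They do nothing to align the players' choices among hypotheses. That requires condition (D), which demands equal multipliers under Brownian or good news and tolerates some inequality under breakdowns.

I have not treated conclusive bad news, a state in which every hypothesis is false, or players who learn at different rates per unit of the resource. The size of the welfare loss when (D) narrowly fails also remains open.

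# Appendix

## A Closed-Form Solutions and Auxiliary Results

### Closed-Form Solutions for Good-News Arms

The left-hand side of (4) equals $\log\mathrm E[L_j(1)^{-\mu}]$. It is convex in $\mu$, vanishes at $0$ and tends to infinity, so (4) has a unique positive root.

Fix $y\in(0,1)$ and let $\tau$ be the first time at which $L_j\le y$. As $L_j$ has no downward jumps, $L_j(\tau)=y$ on $\{\tau<\infty\}$. Up to $\tau$, the martingale $e^{-ah}L_j(h)^{-\mu_j}$ is bounded by $e^{-ah}y^{-\mu_j}$. Optional stopping gives $\Pr(\underline L_j\le y)=\mathrm Ee^{-a\tau}=y^{\mu_j}$, and (5) follows.

### Auxiliary Results

By Alexandrov's theorem, a convex function $f$ has a second-order Taylor expansion at almost every belief. At such beliefs, $Bf$ is defined using the coefficients of that expansion.

**Lemma A.1** *Let $f$ be continuous on $\Delta$, with a second-order expansion at $p\in\Delta^\circ$. Consider a play from $p$ in which, almost surely, $\bar k_t\to k$ as $t\downarrow0$ outside a null set of times. Then*

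$$\mathrm Ef(p_t)=f(p)+rt\,k\cdot Bf(p)+o(t).$$

PROOF: Fix $\varepsilon>0$. There are $C^2$ functions $\phi^-\le f\le\phi^+$ with $\phi^\pm(p)=f(p)$ and $|B_j\phi^\pm(p)-B_jf(p)|\le\varepsilon$ for all $j$. Near $p$, take the Taylor polynomial plus or minus a small multiple of the squared distance to $p$. Elsewhere, take close uniform approximations of $f$ from above and below. Join the two with a cutoff function supported in a small ball that contains none of the points $p+J_{jc}$.

By (2), right-continuity and bounded convergence, $\mathrm E\phi^\pm(p_t)=f(p)+rt\,k\cdot B\phi^\pm(p)+o(t)$. Let $\varepsilon\to0$. ∎

Extend functions on $\Delta$ to $\mathbb R^M_+$ by homogeneity of degree one. Let $Q^h_jf(p)$ be the expected value of $f$ at the posterior after $h$ units have been spent on arm $j$. Bayes' rule gives

$$Q_j^hf(p)=\mathrm Ef\big(p_{-j},p_jL_j(h)\big)+\big(1-\mathrm EL_j(h)\big)p_jf(e_j), \tag{A.1}$$

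where the last term accounts for conclusive events. The team spends $h=\omega t$ units in time $t$, so Lemma A.1 gives

$$\lim_{h\downarrow0}\frac{Q^h_jf(p)-f(p)}{ah}=B_jf(p) \tag{A.2}$$

at points of second-order expansion.

For a positive vector $\zeta$, write $\zeta p=(\zeta_1p_1,\dots,\zeta_Mp_M)$. By (A.1), $Q_j^h$ commutes with the rescaling $f\mapsto f(\zeta\,\cdot)$. By (A.2), so does $B_j$ on $C^2$ functions.

Now define $Z_j=\max_{l\ne j}m_l\xi_l$ and

$$d_j(x,z)=z-x-\frac1a\sum_c\mathrm E\big(\lambda_{jc}x\xi_j-\lambda^0_{jc}z\big)^+,\qquad D_j(p)=\mathrm E\big[d_j(m_j,Z_j)\,\mathbf 1\{Z_j>I_j\}\big].$$

The function $d_j$ is continuous, strictly decreasing in $x$ and increasing in $z$, and $d_j(x,\gamma_jx)=b_jx$.

**Lemma A.2** *Let $G^h_j=\big[u-(1-e^{-ah})m_j-e^{-ah}Q_j^hu\big]/(ah)$. Then $G_j^h\ge0$, and at almost every belief*

$$\lim_{h\downarrow0}G_j^h=u-m_j-B_ju=D_j .$$

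*Moreover, $d_j(x,z)>0$ whenever $z>\gamma_jx>0$, and $b_j\ge0$. On $\Delta^\circ$, $D_j=0$ if $j$ is a leader and $D_j>0$ otherwise.*

PROOF: Drop the subscript $j$ from $L$, $\xi$, $\gamma$ and the arrival rates. Put $\psi(x,z)=\mathrm E(z-x\xi)^+$. Then $u=m_j+\mathrm E\psi(m_j,Z_j)$, and (A.1) gives

$$ah\,G_j^h=\mathrm E\,\delta_h(m_j,Z_j),\qquad \delta_h(x,z)=\psi(x,z)-e^{-ah}\,\mathrm E\psi(xL(h),z).$$

For a bounded stopping time $\sigma$, the strong Markov property of $\log L$ yields

$$\mathrm E\big[e^{-a\sigma}\psi(xL(\sigma),z)\big]=\mathrm E\int_\sigma^\infty ae^{-at}\Big(z-\gamma x\inf_{[\sigma,t]}L\Big)^+dt .$$

At $\sigma=0$ this equals $\psi(x,z)$, and for any $\sigma$ it is at most $\psi(x,z)$. Equality holds if $\sigma\le\tau:=\inf\{t:\gamma xL(t)<z\}$, because values of $L$ before $\tau$ do not affect the positive part.

Taking $\sigma=h$ shows that $\delta_h\ge0$. Now take $\sigma=\tau\wedge h$. The process $\psi(xL,z)$ is a submartingale bounded by $z$, since $L$ is a supermartingale and $\psi(\cdot,z)$ is convex and nonincreasing. Hence

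$$0\le\delta_h(x,z)\le\mathrm E\big[(e^{-a\sigma}-e^{-ah})\psi(xL(\sigma),z)\big]\le ahz\Pr(\tau<h). \tag{A.3}$$

If $z<\gamma x$, then $\tau>0$ almost surely, so $\delta_h=o(h)$.

If $z>\gamma x$, write $\psi(x,z)=z-x+\chi(x,z)$ with $\chi(x,z)=\mathrm E(x\xi-z)^+$. The function $\chi(\cdot,z)$ is continuous, grows at most linearly, and vanishes near $x$. In $\mathrm E\chi(xL(h),z)$, paths without events contribute $o(h)$ by Gaussian tail bounds, and paths with two or more events contribute $O(h^2)$. Thus

$$\mathrm E\chi(xL(h),z)=h\sum_{c:\,\lambda_c^0>0}\chi(\lambda_cx,\lambda^0_cz)+o(h).$$

Also, since $\mathrm EL(h)=\exp\big(-h\sum_{c:\lambda^0_c=0}\lambda_c\big)$,

$$x\big(1-\mathrm EL(h)\big)=h\sum_{c:\,\lambda_c^0=0}\chi(\lambda_cx,0)+o(h).$$

Together these give $\delta_h(x,z)/(ah)\to d_j(x,z)$. In particular, $d_j\ge0$ on $\{z>\gamma x>0\}$. Strict monotonicity in $x$ makes this inequality strict, and continuity gives $b_j\ge0$.

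For fixed $p_{-j}$, the variable $Z_j$ has at most countably many atoms. So $\Pr(Z_j=I_j)=0$ at almost every $p$, and there $G_j^h\to D_j$ by (A.3) and dominated convergence. By (A.2), the limit also equals $u-m_j-B_ju$ almost everywhere.

Finally, the essential supremum of $Z_j$ is $\max_{l\ne j}I_l$. Hence $\Pr(Z_j>I_j)>0$ exactly when $j$ is not a leader. ∎

The function $u$ may have kinks where leaders are tied. The next lemma smooths it in a way that breaks ties in favor of larger multipliers. Let $\zeta^n$ be a random vector with a smooth density supported on

$$\{\zeta:\ |\zeta_j-1-\gamma_j/n|\le n^{-2}\text{ for all }j\}.$$

Put $u^n(p)=\mathrm Eu(\zeta^np)$ and $D_j^n(p)=\mathrm ED_j(\zeta^np)\ge0$. Since $\zeta^n_j\ge1$, we have $u^n\ge u$. Also $u^n\to u$ uniformly on $\Delta$.

**Lemma A.3** *On $\Delta^\circ$,*

$$0\le B_ju^n\le u^n-m_j-D_j^n. \tag{A.4}$$

*In any play from $p\in\Delta^\circ$, player $i$'s payoff equals*

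$$u^n(p)+\mathrm E\int_0^\infty re^{-rt}\big[\pi(p_t,k_{i,t})+\bar k_t\cdot Bu^n(p_t)-u^n(p_t)\big]dt, \tag{A.5}$$

*where $Bu^n=0$ at the vertices. The bracket is nonpositive at the vertices.*

PROOF: The function $u^n$ is convex, and smooth on the open orthant, so $B_ju^n\ge0$. As $Q_j^h$ commutes with rescaling,

$$\frac{u^n-(1-e^{-ah})\,\mathrm E[\zeta_j^n]\,m_j-e^{-ah}Q_j^hu^n}{ah}(p)=\mathrm E\,G_j^h(\zeta^np).$$

The vector $\zeta^np$ has a density. So (A.2), Lemma A.2 and Fatou's lemma give $u^n-\mathrm E[\zeta^n_j]m_j-B_ju^n\ge D_j^n$. This implies (A.4), because $\zeta_j^n\ge1$.

For (A.5), take a compact set $C\subset\Delta^\circ$ containing $p$, and stop the play when it enters $\Delta^\circ\setminus C$. Apply (2) to a $C^2$ function that agrees with $u^n$ near $C$, at all jump destinations from $C$, and at the vertices. Let $C$ exhaust $\Delta^\circ$. The stopping times tend to infinity, and $u^n$ and $Bu^n$ are bounded. Hence (2) holds for $u^n$, and integration by parts gives (A.5).

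At $e_j$, we have $\pi\le g_j\le u^n(e_j)$. ∎

The last lemma turns an almost-everywhere inequality into a payoff guarantee from every prior. It uses two standard results.

*Existence* (Ethier & Kurtz, 1986, Theorem 4.5.4). Let a densely defined linear operator on the continuous functions on a compact metric space satisfy the positive maximum principle and annihilate constants. Then its martingale problem has a càdlàg solution from every initial point.

*Krylov's estimate* (Krylov, 1980, Chapter 2, Section 3). Let $y_t$ be a continuous Itô process in $\mathbb R^d$ with bounded drift and a bounded, uniformly positive definite diffusion matrix. Then

$$\mathrm E\int_0^\infty e^{-rt}|\varphi(y_t)|\,dt\le A\,\|\varphi\|_{L^{d+1}}$$

for all Borel $\varphi$, where $A$ depends only on $r$, $d$ and the bounds.

**Lemma A.4** *Let $f$ be convex and Lipschitz on the affine hull of $\Delta$, with $f(e_j)=g_j$ for all $j$. Fix Markov strategies $\kappa_1,\dots,\kappa_N$ with weighted average $\bar\kappa$, and a player $i$. Suppose that*

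$$H:=\pi(\cdot,\kappa_i)+\bar\kappa\cdot Bf-f\ \ge\ 0\quad\text{almost everywhere}.$$

*Then from every $p\in\Delta^\circ$ there is a consistent play in which players with the same strategy act alike and player $i$ earns at least $f(p)$. If also $H\ge\eta>0$ almost everywhere on a ball $O$ around $p$, there is such a play in which he earns strictly more.*

PROOF: To treat both claims together, allow $\eta=0$.

*Step 1: Approximation.* Let $f^n$ be mollifications of $f$ on the affine hull of $\Delta$. They are smooth and convex, and converge uniformly to $f$. Their first and second derivatives converge to those of $f$ wherever $f$ has a second-order expansion.

For each player $i'$, let $\kappa_{i'}^n(p')$ be the mean of $\kappa_{i'}$ over the beliefs within distance $1/n$ of $p'$. These maps are continuous on $\Delta$ and converge to $\kappa_{i'}$ almost everywhere. Therefore

$$H^n:=\pi(\cdot,\kappa^n_i)+\bar\kappa^n\cdot Bf^n-f^n\ \to\ H$$

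almost everywhere. By convexity of $f^n$, the $H^n$ are uniformly bounded below.

For $\varepsilon\in(0,1]$, consider the operator

$$\phi\mapsto r\,\bar\kappa^n\cdot B\phi+\frac\varepsilon2\sum_jv_j^\top\nabla^2\phi\,v_j .$$

It maps $C^2(\Delta)$ into $C(\Delta)$. It satisfies the positive maximum principle, because whenever $v_j\ne0$, small moves in both directions $\pm v_j$ stay in $\Delta$. Let $p^{n,\varepsilon}$ solve its martingale problem from $p$. Let the players use $\kappa^n$ in $\Delta^\circ$ and the good arm at a vertex; actions at a vertex do not affect beliefs. At $e_j$, accordingly, reset $H^n$ to $g_j-f^n(e_j)$, which tends to zero.

The added second-order term is nonnegative on $f^n$. So player $i$'s payoff satisfies

$$U^{n,\varepsilon}\ge f^n(p)+\mathrm E\int_0^\infty re^{-rt}H^n(p_t^{n,\varepsilon})\,dt. \tag{A.6}$$

*Step 2: The limit in $n$.* Fix $\varepsilon$. Before absorption at a vertex, the log-odds $(\log(p_j/p_M))_{j<M}$ have bounded drift, jump sizes and jump rates. Their diffusion matrix is bounded and at least $\varepsilon$ times the identity. These bounds are uniform in $n$.

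Apply Krylov's estimate between consecutive jump times $0=\tau_0<\tau_1<\cdots$, conditionally on the past. The sum $\sum_\ell\mathrm Ee^{-r\tau_\ell}$ is uniformly bounded. The estimate thus holds for the whole process up to absorption, with a constant independent of $n$.

The functions $\varphi_n=(\eta\mathbf 1_O-H^n)^+$ are uniformly bounded, and tend to zero almost everywhere and at the vertices. By the estimate, their expected discounted integral over the time spent in any compact $C\subset\Delta^\circ$ tends to zero. The expected discounted time in $\Delta^\circ\setminus C$ is small uniformly in $n$ when $C$ is large. Hence $\mathrm E\int_0^\infty re^{-rt}\varphi_n(p^{n,\varepsilon}_t)\,dt\to0$.

Beliefs are martingales whose variance at time $t$ is at most a constant times $t$, uniformly in $n$ and $\varepsilon$. By Doob's inequality, $\mathrm E\int_0^\infty re^{-rt}\mathbf 1_O(p_t^{n,\varepsilon})\,dt\ge c_0$ for some $c_0>0$ independent of both. So (A.6) gives

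$$\liminf_nU^{n,\varepsilon}\ge f(p)+c_0\eta .$$

*Step 3: Removing the noise.* Choose a sequence of pairs with $\varepsilon\to0$ and $n\to\infty$ along which the same lower bound holds. Every $C^2$ function of the belief has uniformly bounded drift, so the belief processes are tight (Ethier & Kurtz, 1986, Theorems 3.9.1 and 3.9.4). The cumulative actions are uniformly Lipschitz, and hence tight as well.

Pass to a subsequence and a Skorokhod representation. Almost surely, the beliefs converge at almost every time to a càdlàg process $p_t$ with $p_0=p$, and the actions converge weakly in $L^2$ on bounded intervals. Payoffs and the integrand in (2) are continuous in beliefs and affine in actions. The limit is therefore a play, in the filtration generated by beliefs and cumulative actions, and it gives player $i$ at least $f(p)+c_0\eta$. Players with the same strategy act alike in it.

At almost every $t$ with $p_t\in\Delta^\circ$, the distance from the approximating actions of any player $i'$ to the closed convex set $F_{\kappa_{i'}}(p_t)$ tends to zero. By Mazur's lemma, the limit action lies in that set for almost all such $t$. Finally, reset all actions at the vertices to the good arm. This leaves (2) intact and lowers nobody's payoff. The resulting play is consistent. ∎

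## B Proofs

### Proof of Proposition 4.1

Apply Lemma A.4 with $f=u$ and $\kappa_i=\kappa^*$ for all $i$. By Lemma A.2, $H=0$ almost everywhere. This gives a consistent play in which all players act alike and earn at least $u(p)$. It never uses the safe arm.

Conversely, average (A.5) over the players. By (A.4), the resulting bracket on $\Delta^\circ$ is at most $(1-|\bar k_t|)(s-u^n)$. This is nonpositive if the safe arm is never used, or if $u\ge s$ on $\Delta^\circ$. In either case, letting $n\to\infty$ bounds the average payoff by $u(p)$.

Finally, $W=u$ implies $u\ge s$, because $W\ge s$. ∎

### Proof of Proposition 5.1

**Sufficiency.** Assume (S) and (D).

Suppose $j$ is the unique leader at a belief, and let $l\ne j$. With probability $q_j$ we have $\xi_j=\gamma_j$, and then $Z_l=I_j>I_l$. By Lemma A.2 and the monotonicity of $d_l$,

$$D_l\ge q_j\,d_l(m_l,I_j)\ge q_jb_lm_l .$$

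Also $m_j\ge m_l\gamma_l/\gamma_j$. So (D) implies

$$\alpha D_l\ge(1-\alpha)(m_l-m_j). \tag{B.1}$$

This holds trivially for $l=j$ too, and extends to the open orthant by homogeneity.

Now fix any belief $p\in\Delta^\circ$, possibly with tied leaders. Almost surely, the leader at $\zeta^np$ is unique. For large $n$, it is a leader at $p$ whose multiplier is largest among the leaders at $p$. Its flow payoff at $p$ is therefore $m_*(p)$. Averaging (B.1) over $\zeta^np$ gives

$$\liminf_n\ \alpha D^n_l(p)\ge(1-\alpha)\big(m_l(p)-m_*(p)\big)\quad\text{for all }l. \tag{B.2}$$

Since $D_l^n\ge0$ and $u\ge m_*$, both (B.2) and (S) remain true when $\alpha$ is replaced by any $\alpha_i$.

Consider any play consistent with the index strategy for all players but $i$. In $\Delta^\circ$, those players put all their resources on leaders. For a leader $j$, (A.4) gives $B_ju^n\le u^n-m_*$. Write $k$ for player $i$'s current action. The bracket in (A.5) is then at most

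$$\pi(\cdot,k)+\alpha_i\sum_lk_l\,(u^n-m_l-D_l^n)+(1-\alpha_i)(u^n-m_*)-u^n ,$$

which equals

$$(1-|k|)\big[s-\alpha_iu^n-(1-\alpha_i)m_*\big]+\sum_lk_l\big[(1-\alpha_i)(m_l-m_*)-\alpha_iD_l^n\big].$$

This expression is bounded above uniformly in $n$. By (S) and (B.2), its limit superior is nonpositive at every belief in $\Delta^\circ$ and every action. Fatou's lemma applied to (A.5) shows that player $i$ earns at most $u$ at the prior.

The play in Proposition 4.1 gives every player exactly that payoff, so the index profile is an equilibrium. It is efficient by the same proposition, because (S) and $u\ge m_*$ imply $u\ge s$.

**Necessity.** Let $(\kappa_1,\dots,\kappa_N)$ be an efficient equilibrium.

*Step 1: The planner's value is convex.* Take a play from $p$ and another prior $p'\in\Delta^\circ$. Put $\zeta_j=p'_j/p_j$ and $Y_t=|\zeta p_t|$. This is a martingale with $Y_0=1$ that is bounded and bounded away from zero. Change measure with density $Y_\infty$.

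Because $B_j$ commutes with rescaling, the beliefs $\zeta p_t/Y_t$ and the original actions form a play from $p'$ under the new measure. Its average payoff is $\sum_jp'_jw_j$, where

$$w_j=\mathrm E\int_0^\infty re^{-rt}\,\frac{p_{j,t}}{p_j}\,\big[(1-|\bar k_t|)s+\bar k_{j,t}\,g_j\big]dt\ \in[0,g_j].$$

Thus $W$ is a supremum of linear functions with uniformly bounded coefficients. It extends to a convex Lipschitz function with $W(e_j)=g_j$.

*Step 2: Every player's action is optimal for the planner.* The dynamic programming principle for controlled martingale problems applies; see El Karoui, Nguyen & Jeanblanc-Picqué (1987) and El Karoui & Tan (2013, Section 3). It states that, for every play from $p$ and every $t$,

$$\text{average payoff}\ \le\ \mathrm E\Big[\int_0^tre^{-r\tau}\pi(p_\tau,\bar k_\tau)\,d\tau+e^{-rt}W(p_t)\Big]\ \le\ W(p). \tag{B.3}$$

At almost every $p$, the function $W$ has a second-order expansion and all the $\kappa_i$ are continuous. At such a belief, define the planner's loss

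$$R(p,k)=W(p)-\pi(p,k)-k\cdot BW(p).$$

Applying (B.3) and Lemma A.1 to constant actions gives $R(p,k)\ge0$ for all $k\in\mathcal K$.

In the equilibrium play from $p$, both inequalities in (B.3) are equalities. Moreover, $\bar k_t\to\bar\kappa(p)$ as $t\downarrow0$ outside a null set of times. Lemma A.1 therefore gives $R(p,\bar\kappa(p))=0$. Since $R$ is nonnegative and affine in $k$,

$$R(p,\kappa_i(p))=0\quad\text{for all }i\text{ and almost all }p. \tag{B.4}$$

*Step 3: Imitation.* Let

$$\kappa_{-i}=\frac1{1-\alpha_i}\sum_{i'\ne i}\alpha_{i'}\kappa_{i'}$$

be the average strategy of the other players. Suppose player $i$ takes action $k$ against them. By (B.4), the function $H$ of Lemma A.4, for $f=W$, is then almost everywhere

$$H_i(p,k)=(1-\alpha_i)\big[\pi(p,k)-\pi(p,\kappa_{-i}(p))\big]-\alpha_iR(p,k). \tag{B.5}$$

This vanishes at $k=\kappa_{-i}(p)$. By Lemma A.4, each player can obtain at least $W(p)$ from every prior $p$ by deviating to $\kappa_{-i}$. The equilibrium payoffs average to $W(p)$, so each of them equals $W(p)$. It follows that:

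> $(\ast)$ There are no player $i$, action $k$, number $\eta>0$ and ball $O\subset\Delta^\circ$ such that $H_i(\cdot,k)\ge\eta$ almost everywhere on $O$.

Otherwise player $i$ could use $k$ on $O$ and $\kappa_{-i}$ elsewhere. By Lemma A.4, he would earn more than $W$ from the center of $O$.

From now on, let $i$ be a player with $\alpha_i=\alpha$.

*Step 4: The safe arm is never used.* Put $\bar m=\max_jm_j$. The set $V=\{p\in\Delta^\circ:W(p)>s\}$ is open. It is nonempty because $W\ge\bar m$ and $g_j>s$.

On $V$ we have $R(p,0)=W(p)-s>0$. So (B.4) implies that, almost everywhere on $V$, nobody puts any resources on the safe arm. By (B.5),

$$H_i(p,0)\ge s-\alpha W(p)-(1-\alpha)\bar m(p)\quad\text{almost everywhere on }V.$$

By $(\ast)$ and continuity, $\alpha W+(1-\alpha)\bar m\ge s$ on the closure of $V$.

Suppose $V\ne\Delta^\circ$. As $\Delta^\circ$ is connected, it contains a boundary point $p$ of $V$. There $W(p)=s$, and so $\bar m(p)\ge s$. Since $W\ge\bar m$, we get $m_j(p)=s$ for some $j$.

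Let the planner use arm $j$ until some time $t>0$, and thereafter use forever whichever of arm $j$ and the safe arm has the higher expected payoff at $t$. This yields

$$s+e^{-rt}\,\mathrm E\big(m_j(p_t)-s\big)^+>s,$$

because $m_j(p_t)$ has mean $s$ and is not constant. This contradicts $W(p)=s$. Hence $V=\Delta^\circ$.

Thus every player's strategy puts no weight on the safe arm at almost every belief. By the definition of $F_\kappa$, no consistent play uses the safe arm, and Proposition 4.1 gives $W=u$. Consequently $R(\cdot,e_j)=D_j$ almost everywhere. By Lemma A.2 and (B.4), every player's strategy equals $\kappa^*$ almost everywhere, which is the uniqueness claim.

*Step 5: Condition (S).* Almost everywhere on the open set where $j$ is the unique leader,

$$H_i(p,0)=s-\alpha u(p)-(1-\alpha)m_j(p).$$

By $(\ast)$ and continuity, the right-hand side is nonpositive on the closure of that set. This closure contains every belief in $\Delta^\circ$ at which $j$ is a leader, so (S) holds.

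*Step 6: Condition (D).* Fix $j\ne l$. Choose $\hat p\in\Delta^\circ$ at which $I_j=I_l$ and all other indices are strictly lower. Consider beliefs near $\hat p$ with $I_j>I_l$. Almost everywhere among them,

$$H_i(p,e_l)=(1-\alpha)(m_l-m_j)-\alpha D_l .$$

At these beliefs $Z_l\le I_j$, and $Z_l>I_l$ requires $m_j\xi_j>I_l$. Therefore

$$D_l\le\Pr\big(\xi_j>\gamma_jI_l/I_j\big)\,d_l(m_l,I_j).$$

As $p\to\hat p$, this bound tends to $q_jb_lm_l(\hat p)$, while $m_l-m_j$ tends to $(1-\gamma_l/\gamma_j)m_l(\hat p)$. If (D) failed for this pair, $H_i(\cdot,e_l)$ would exceed a positive constant almost everywhere on some ball. This contradicts $(\ast)$. ∎

**Remark B.1** With equal endowments, a failure of (S) or (D) upsets the index profile however ties are treated. Let any convention assign to that profile bounded Borel payoff functions that average to $u$.

The computations in Steps 5 and 6 provide an action $k$ and a ball $O$ with a unique leader, such that the gain (B.5), computed with $u$ and $\kappa^*$, is at least some $\eta>0$ almost everywhere on $O$. Start from a belief $p\in O$ at which this bound holds and $u$ has a second-order expansion. Let one player use $k$ until the earlier of time $t$ and the exit from $O$, and conform afterwards.

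No discontinuity is met during the deviation, and the law of the stopped belief process does not depend on who deviates. Apply Lemma A.1 to that process. The $N$ deviation payoffs then average to at least $u(p)+r\eta t+o(t)$, so some player gains for small $t$.

## References

Bank, P. and H. Föllmer (2003): "American Options, Multi-armed Bandits, and Optimal Consumption Plans: A Unifying View," in *Paris-Princeton Lectures on Mathematical Finance 2002*. Springer.

Berry, D.A. (1972): "A Bernoulli Two-Armed Bandit," *Annals of Mathematical Statistics*, 43, 871–897.

Bolton, P. and C. Harris (1999): "Strategic Experimentation," *Econometrica*, 67, 349–374.

Chatterjee, K. and R. Evans (2004): "Rivals' Search for Buried Treasure: Competition and Duplication in R&D," *RAND Journal of Economics*, 35, 160–183.

Cohen, A. and E. Solan (2013): "Bandit Problems with Lévy Processes," *Mathematics of Operations Research*, 38, 92–107.

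El Karoui, N., D. Nguyen and M. Jeanblanc-Picqué (1987): "Compactification Methods in the Control of Degenerate Diffusions: Existence of an Optimal Control," *Stochastics*, 20, 169–219.

El Karoui, N. and X. Tan (2013): "Capacities, Measurable Selection and Dynamic Programming Part II: Application in Stochastic Control Problems," arXiv:1310.3364.

Ethier, S.N. and T.G. Kurtz (1986): *Markov Processes: Characterization and Convergence*. Wiley.

Feldman, D. (1962): "Contributions to the 'Two-Armed Bandit' Problem," *Annals of Mathematical Statistics*, 33, 847–856.

Filippov, A.F. (1988): *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Hörner, J., N. Klein and S. Rady (2022): "Overcoming Free-Riding in Bandit Games," *Review of Economic Studies*, 89, 1948–1992.

Kaspi, H. and A. Mandelbaum (1995): "Lévy Bandits: Multi-Armed Bandits Driven by Lévy Processes," *Annals of Applied Probability*, 5, 541–565.

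Keener, R. (1985): "Further Contributions to the 'Two-Armed Bandit' Problem," *Annals of Statistics*, 13, 418–422.

Keller, G. and S. Rady (2010): "Strategic Experimentation with Poisson Bandits," *Theoretical Economics*, 5, 275–311.

Keller, G. and S. Rady (2015): "Breakdowns," *Theoretical Economics*, 10, 175–202.

Keller, G., S. Rady and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73, 39–68.

Klein, N. (2013): "Strategic Learning in Teams," *Games and Economic Behavior*, 82, 636–657.

Klein, N. and S. Rady (2011): "Negatively Correlated Bandits," *Review of Economic Studies*, 78, 693–732.

Krylov, N.V. (1980): *Controlled Diffusion Processes*. Springer.

Mordecki, E. (2002): "Optimal Stopping and Perpetual Options for Lévy Processes," *Finance and Stochastics*, 6, 473–493.

Rodman, L. (1978): "On the Many-Armed Bandit Problem," *Annals of Probability*, 6, 491–498.

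Whittle, P. (1980): "Multi-Armed Bandits and the Gittins Index," *Journal of the Royal Statistical Society, Series B*, 42, 143–149.
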